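\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\vt}{\textit{\textsf{VT}}}
\newcommand{\tc}{\textit{\textsf{TC}}}
\newcommand{\ang}[1]{\langle#1\rangle}
\newcommand{\type}{\mathrm{Type}}
\newcommand{\syn}{\mathrm{Syn}}
\newcommand{\fresh}{\mathbin{\#}}
\newcommand{\ty}[1]{\mathsf{#1}}
\newcommand{\op}[1]{\mathrm{#1}}
\newcommand{\tp}{\mathtt{p}}
\newcommand{\tq}{\mathtt{q}}
\newcommand{\tT}{\mathtt{T}}
\newcommand{\tF}{\mathtt{F}}
\newcommand{\dm}{{\diamond}}
\newcommand{\mk}{{\ast}}

\begin{document}

\title{The Limits of Finite Models for Metamath}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Carneiro defined models of Metamath formal systems, both for strings and for syntax trees, and used finite models to show that statements are not provable. For a finite tree system, a finite model can be checked mechanically. We determine how far this fails for strings. Given any recursively axiomatized tree system over a finite signature, we construct a finite, unambiguous string system whose finite models, with the auxiliary types forgotten, are exactly those of the given system. One further syntax axiom, which makes the grammar ambiguous, turns it into a conservative extension. It follows that in a fixed finite unambiguous system, the existence of a finite countermodel can be $\Sigma^0_2$-complete, and the least size of one can exceed any prescribed function computable from the halting problem. Both bounds are optimal. We also give a finite system with an ambiguous grammar in which every unprovable statement without hypotheses has a finite countermodel, although provability of such statements is undecidable.
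\end{abstract}

\section{Introduction}

A Metamath formal system \cite{metamath} derives strings from strings by substituting for typed variables. Carneiro \cite{carneiro} gave these systems a semantics, in which each typecode has a universe and each true expression has a value in it. Its main use is to show that something cannot be proved, a kind of question that is still studied for Metamath's own axioms \cite{jubin}. In the examples of \cite{carneiro}, three values settle Hofstadter's MU puzzle, and two values show the independence of a propositional axiom.

Even with finite universes, a model assigns values to infinitely many strings. For systems of syntax trees, Carneiro shows that one operation table per syntax axiom is enough, so that a finite model of a finite system can be verified by a finite calculation. It is natural to ask whether this reduction extends to string systems with a grammar, and how large a countermodel may have to be.

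We answer both questions with one construction, which hides a recursively enumerable (r.e.) set of axioms in the notation of a finite system while keeping its finite models (Theorem~\ref{thm:main}). Table~\ref{tab:results} lists the consequences. Each of its first three lower bounds is attained by a fixed unambiguous system, and also by an ambiguous one. The last row concerns statements without hypotheses, and uses an ambiguous grammar.

\begin{table}[t]
\centering
\begin{tabular}{|p{4.5cm}|p{2.8cm}|p{4.2cm}|}\hline
 & Finite tree systems & Finite grammatical systems\\\hline
Do given finite tables come from a model? & decidable & $\Pi^0_1$, and can be complete\\\hline
Does a statement have a finite countermodel? & $\Sigma^0_1$ & $\Sigma^0_2$, and can be complete\\\hline
Least size of a finite countermodel & partial computable & partial $\emptyset'$-computable, and can exceed any such function\\\hline
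Does the finite model property imply decidability? & yes & no\\\hline
\end{tabular}
\smallskip
\caption{The middle column follows by exhaustive search. The right column is proved in Section~\ref{sec:app}. Here $\emptyset'$ is the halting problem.}\label{tab:results}
\end{table}

\subsection{Strings and trees}

Strings impose two constraints on a model that trees do not. A string with two parses must receive the same value from both. Also, two strings with the same value must be interchangeable wherever they occur, even across the boundaries of a parse. The second constraint is present in unambiguous systems too. So the transfer of tree models to unambiguous string systems, stated at the end of \cite[Sect.~2.5]{carneiro}, fails for the definition as written, and we show that it is undecidable which finite tree models transfer. Our results on ambiguous systems remain true if the second constraint is removed from the definition (Remark~\ref{rem:weak}).

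The closest relatives of the main theorem are the theorems of Kleene \cite{kleene} and Craig and Vaught \cite{craig} on finite axiomatization with additional predicates. These cannot preserve finite models in general, even with additional sorts, because the reducts of the finite models of a first-order sentence form an r.e.\ class. Harrop \cite{harrop} showed that a finitely axiomatized propositional calculus with the finite model property is decidable. With infinitely many axioms this fails, for logics \cite{urquhart} and for groups \cite{dyson,meskin}, and finite countermodels can be uncomputably large \cite{rauzy}. Our systems have finitely many axioms. Interchangeability of substrings has been studied for context-free grammars, where it is undecidable when the grammar is part of the input \cite{kanazawa}.

The construction borrows three known ideas: reversible evaluation of formulas \cite{barrington,benor}, Higman's embedding theorem with congruence extension \cite{higman,wagner}, and the encoding of an r.e.\ set in the intersection of two context-free languages \cite{ginsburg}.

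Section~\ref{sec:def} recalls the definitions and gives a way to build string models from monoids. Section~\ref{sec:reg} turns axioms into group relations, Section~\ref{sec:group} turns group relations into strings with two parses, and Section~\ref{sec:system} assembles the formal system. The lower bounds and matching upper bounds are in Section~\ref{sec:app}.

\section{Formal definitions}\label{sec:def}
\subsection{Metamath recap}

We use the definitions of \cite{carneiro}, with countably infinitely many variables of each type.

\begin{enumerate}
\item Each variable $v$ has a constant $\type(v)$ as its type, and $\vt$ is the set of these types. An \emph{expression} is a string $c\,u$ of constants and variables whose first symbol $c$, its \emph{typecode}, is a constant. A \emph{substitution} replaces variables by strings, possibly by the empty string $\varepsilon$.
\item A \emph{statement} $\ang{D,H,A}$ has a finite set $H$ of hypotheses, a conclusion $A$, and a set $D$ of unordered pairs of distinct variables occurring in them. A \emph{formal system} is given by a set of statements, its axioms. It is \emph{finite} if it has finitely many constants and axioms. The set $\tc$ consists of $\vt$ and the typecodes of the conclusions of axioms.
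\item The \emph{closure} of $H$ relative to a set of pairs $D$ is generated from $H$ and the expressions $\type(v)\,v$ by the following rule. Let $\ang{D',H',A'}$ be an axiom and $\sigma$ a substitution. We may infer $\sigma(A')$ from $\sigma(H')$ and the expressions $\type(v)\,\sigma(v)$, provided that for each $\{\alpha,\beta\}\in D'$, every variable of $\sigma(\alpha)$ is paired in $D$ with every variable of $\sigma(\beta)$.
\item A statement $\ang{D,H,A}$ is a \emph{theorem} if $A$ is in the closure of $H$ relative to some extension of $D$ that adds no pair of variables of the statement. We identify $A$ with $\ang{\emptyset,\emptyset,A}$. A string $u$ \emph{has type} $c\in\vt$ if $c\,u$ is a theorem.
\item A \emph{syntax axiom} is an axiom $c\,u$ with $c\in\vt$ and no repeated variable. A system is \emph{grammatical} if every conclusion of an axiom with typecode in $\vt$ is an instance of a syntax axiom, and there is a map $\syn:\tc\to\vt$, fixing $\vt$, such that $u$ has type $\syn(c)$ for every expression $c\,u$ in an axiom. It is \emph{unambiguous} if, in addition, its syntax axioms form an unambiguous context-free grammar.
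\end{enumerate}

\subsection{Models of string systems}\label{sec:models}

Fix universes $U_c\subseteq U_{\syn(c)}$ for $c\in\tc$. A \emph{valuation} $\mu$ sends each variable $v$ into $U_{\type(v)}$. A \emph{freshness relation} is a symmetric relation $\fresh$ on $\bigsqcup_{c\in\vt}U_c$ such that, given finitely many elements, each $U_c$ with $c\in\vt$ has a member related to all of them. The other universes inherit this relation.

\begin{definition}[{\cite[Sects.~2.2, 2.3]{carneiro}}]
A \emph{model} of a grammatical system consists of universes, a freshness relation, and a partial function $\eta_\mu$ on expressions for each valuation $\mu$, subject to these laws.
\begin{itemize}
\item (Types) The value $\eta_\mu(c\,u)$ is defined exactly when $c\in\tc$ and $\eta_\mu(\syn(c)\,u)$ is a member of $U_c$, and then the two are equal.
\item (Variables) We have $\eta_\mu(\type(v)\,v)=\mu(v)$, and $\eta_\mu(e)$ depends on $\mu$ only through the variables of $e$.
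\item (Substitution) If $\nu(v)=\eta_\mu(\type(v)\,\sigma(v))$ is defined for all $v$, then $\eta_\mu(\sigma(e))=\eta_\nu(e)$ for every expression $e$, one side being defined iff the other is.
\item (Freshness) If $\eta_\mu(e)$ is defined and $b\fresh\mu(v)$ for every variable $v$ of $e$, then $b\fresh\eta_\mu(e)$.
\item (Axioms) Every axiom holds.
\end{itemize}
Here $\ang{D,H,A}$ \emph{holds} if $\eta_\mu(A)$ is defined whenever $\eta_\mu$ is defined on $H$ and $\mu(\alpha)\fresh\mu(\beta)$ for all $\{\alpha,\beta\}\in D$. Otherwise the model is a \emph{countermodel} to the statement. The \emph{size} of a model is $\sum_{c\in\vt}|U_c|$.
\end{definition}

We use the soundness theorem \cite[Theorem~1]{carneiro}: every theorem holds in every model.

\begin{lemma}[Interchange]\label{lem:swap}
Let $u,u'$ be variable-free strings of type $c\in\vt$ with the same value in a model. Then replacing an occurrence of $u$ by $u'$, anywhere after the typecode of an expression $e$, does not change $\eta_\mu(e)$.
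\end{lemma}
\begin{proof}
Replace the occurrence by a new variable $v$ of type $c$. The substitutions $v\mapsto u$ and $v\mapsto u'$ give the same $\nu$ in the substitution law.
\qed\end{proof}

\begin{example}
The database \texttt{set.mm} has the syntax axioms $\mathrm{wff}\ A\,R\,B$ and $\mathrm{class}\ (A\,F\,B)$, so $1+1$, $2+1$ and $3+1$ are wffs. Suppose the whole database had a model with the universes and freshness relation of \cite[Sect.~3.3]{carneiro}. There only the two constant predicates are fresh for everything, so two of these wffs, say $u$ and $u'$, have the same value. By Lemma~\ref{lem:swap}, $\vdash(u)=(u')$ holds. Its negation is a theorem, so $\vdash\varphi$ holds, contradicting $U_\vdash\ne U_{\mathrm{wff}}$. Thus that model does not extend to the defined notation as a string model. This is no obstacle to consistency proofs, which can use trees.
\end{example}

The substitution law must therefore be checked on ill-formed strings as well. Monoids take care of this.

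\begin{lemma}[Monoid models]\label{lem:monoid}
Suppose that the universes are subsets of a monoid $M$, and let $h$ map the constants into $M$. Let $h_\mu$ be the homomorphism on strings extending $h$ and $\mu$. Put $\eta_\mu(c\,u)=h_\mu(u)$ if $c\in\tc$ and $h_\mu(u)\in U_c$, and leave it undefined otherwise. Then the laws of types, variables and substitution hold.
\end{lemma}
\begin{proof}
The first two are immediate. In the third, the homomorphisms $h_\mu\circ\sigma$ and $h_\nu$ agree on every symbol.
\qed\end{proof}

Note that $M$ may be infinite even when the model is finite.

\subsection{Models of tree systems}

A \emph{signature} $\Omega$ consists of nonempty sets $\vt\subseteq\tc$, a map $\syn$, and typed operation symbols. In a \emph{tree system} over $\Omega$, an expression is a pair $c\,\tau$ where $\tau$ is a term of type $\syn(c)$. Statements and theorems are defined as before, with every expression whose typecode is in $\vt$ belonging to every closure.

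An \emph{$\Omega$-structure} consists of universes, a freshness relation, and an operation $\pi_a$ for each symbol $a$, such that anything fresh for all the arguments of $\pi_a$ is fresh for its value. The expression $c\,\tau$ is defined under $\mu$ when the value of $\tau$ lies in $U_c$. A \emph{tree model} is a structure in which the axioms hold \cite[Sect.~2.5]{carneiro}. The word ``model'' alone will always refer to strings.

\begin{lemma}\label{lem:complete}
A statement of a tree system is a theorem iff it holds in every tree model.
\end{lemma}
\begin{proof}
Soundness is proved in \cite{carneiro}. For the converse we adapt the term model of \cite[Sect.~4.2]{carneiro}. Let $V$ be the set of variables of $\ang{D,H,A}$, and let $D'$ be $D$ together with all pairs not contained in $V$. Let $U_c$ consist of the terms $\tau$ with $c\,\tau$ in the closure of $H$ relative to $D'$, and let $\pi_a$ form terms. Put $\tau\fresh\tau'$ when every variable of $\tau$ is paired in $D'$ with every variable of $\tau'$.

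A variable outside $V$ is fresh for every term not containing it, so this is a structure. Valuations are substitutions, so the closure rule says that the axioms hold. If $\ang{D,H,A}$ holds, the identity valuation shows that $A$ is in the closure.
\qed\end{proof}

An unambiguous system can be read as a tree system by parsing its axioms. Every model has an \emph{underlying structure}, whose operations are the values of $\eta$ on the syntax axioms. By the substitution law, the value of a parsed string can be computed from these operations.

We write terms as strings in postfix notation. A grammatical system \emph{contains} $\Omega$ if it has the typecodes of $\Omega$, with the same $\syn$, and a syntax axiom $c\ v_1\cdots v_n\,a$ of the right types for each symbol $a$ of $\Omega$. The \emph{$\Omega$-reduct} of a model is the part of its underlying structure that belongs to $\Omega$. An $\Omega$-statement holds in the model iff it holds in the reduct.

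\section{Construction of the systems}
\subsection{From axioms to group relations}\label{sec:reg}

We begin in ordinary first-order logic with equality. Given unary function symbols $f_\delta$ and a word $w=\delta_1\cdots\delta_m$, write $f_w(s)$ for $f_{\delta_m}(\cdots f_{\delta_1}(s)\cdots)$.

\begin{lemma}\label{lem:reg}
Let $\Theta$ be an r.e.\ set of universal sentences in a finite language $L$ with one sort $\ty{el}$. There are a finite many-sorted language $L'\supseteq L$, with symbols $f_\delta:\ty{st}\to\ty{st}$ for $\delta$ in a finite set $\Delta$, a finite set $\Phi$ of universal $L'$-sentences, and an r.e.\ set $R\subseteq\Delta^*$, with the following properties. Put $\Phi_R=\Phi\cup\{\forall s\,f_w(s)=s\mid w\in R\}$.
\begin{enumerate}
\item $\Phi_R$ implies $\Theta$.
\item Every $L$-structure $B$ expands to a structure $B'\models\Phi$ in which each $f_\delta$ is a permutation. If $B$ is finite, then $B'$ is finite and computable from $B$. If $B\models\Theta$, then $B'\models\Phi_R$.
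\end{enumerate}
\end{lemma}
\begin{proof}
We add four sorts, giving for each its axioms and its meaning in $B'$.

\emph{Lists.} The sort $\ty{list}$ has symbols $\op{nil},\op{cons},\op{hd},\op{tl}$ and a membership predicate $\op{Mem}$. The axioms say that $\lnot\op{Mem}(x,\op{nil})$, and that $\lnot\op{Mem}(x,\ell)$ implies
\begin{gather*}
\op{hd}(\op{cons}(x,\ell))=x,\qquad \op{tl}(\op{cons}(x,\ell))=\ell,\\
\op{Mem}(y,\op{cons}(x,\ell))\to (y=x\lor\op{Mem}(y,\ell)).
\end{gather*}
In $B'$ we use the lists \emph{without repetitions}, giving the operations fixed default values where necessary. In any structure satisfying these axioms, induction on $k$ shows that any $k$ distinct elements are the values $\op{hd}(\op{tl}^i(\ell))$, $i<k$, for some $\ell$. So a sentence $\forall x_1\cdots x_k\,\theta$ of $\Theta$ is equivalent to the set of sentences
\begin{equation}\label{eq:onevar}
\forall\ell\ \theta\bigl(\op{hd}(\op{tl}^{i_1}(\ell)),\dots,\op{hd}(\op{tl}^{i_k}(\ell))\bigr)\qquad(i_1,\dots,i_k<k).
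\end{equation}

\emph{Truth values.} The sort $\ty{bool}$ has a constant $\tT$ and an operation satisfying $\op{nand}(x,y)=\tT\leftrightarrow\lnot(x=\tT\land y=\tT)$. For each predicate $P$ of $L$, including equality, there is a function with $\chi_P(\bar x)=\tT\leftrightarrow P(\bar x)$. In $B'$ this sort has two elements. Each sentence \eqref{eq:onevar} can now be written as $\forall\ell\ t(\ell)=\tT$. Let $\mathcal T$ be the resulting r.e.\ set of terms $t$.

\emph{Vectors.} The sort $\ty{vec}$ is an abelian group with $v+v=0$. Each of the three earlier sorts has an injection $\kappa$ into it. For each $n$-ary function symbol $f$ on those sorts there is $\hat f:\ty{vec}^n\to\ty{vec}$, additive in each argument, with
\[\hat f(\kappa x_1,\dots,\kappa x_n)=\kappa f(x_1,\dots,x_n).\]
In $B'$ we use the $\mathbb F_2$-vector space whose basis is the disjoint union of the three sorts, with $\hat f$ zero on ill-sorted tuples of basis elements.

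\emph{States.} Let $r$ exceed the arities of all these $f$. The sort $\ty{st}$ has an injection $\ang{\ell,v_1,\dots,v_r}$ from $\ty{list}\times\ty{vec}^r$, and in $B'$ it is this product. Let $\Delta$ be the set of instructions
\[v_i:=v_i+\kappa\ell,\qquad v_i:=v_i+\hat f(v_{i_1},\dots,v_{i_n})\quad(i,i_1,\dots,i_n\text{ distinct}).\]
An equation says that $f_\delta$ performs $\delta$ on $\ang{\ell,v_1,\dots,v_r}$. In $B'$ each $f_\delta$ is an involution. This completes $\Phi$ and $B'$.

Following Ben-Or and Cleve \cite{benor}, we define for each term $t(\ell)$ on the first three sorts a word $w_{t,i}$ that adds $\kappa t(\ell)$ to $v_i$ and changes nothing else, in any structure satisfying $\Phi$. For $t=\ell$ this is one instruction. For $t=f(t_1,\dots,t_n)$, choose distinct $i_1,\dots,i_n\ne i$, and let $\delta$ be the corresponding instruction for $\hat f$. For $J\subseteq\{1,\dots,n\}$ let $w_J$ be the product of the words $w_{t_k,i_k}$ with $k\in J$. Let $w_{t,i}$ be the product of all the words $w_J\,\delta\,w_J$. It restores every register except $v_i$, to which it adds
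\[\sum_{\epsilon\in\{0,1\}^n}\hat f(v_{i_1}+\epsilon_1\kappa t_1,\dots,v_{i_n}+\epsilon_n\kappa t_n)=\hat f(\kappa t_1,\dots,\kappa t_n)=\kappa t.\]
Indeed, after expansion, a summand that uses $\kappa t_k$ in exactly $m$ places occurs $2^{n-m}$ times.

Take $R=\{w_{t,1}w_{\tT,1}\mid t\in\mathcal T\}$. The word $w_{t,1}w_{\tT,1}$ fixes $\ang{\ell,v_1,\dots,v_r}$ iff $t(\ell)=\tT$, and both claims follow.
\qed\end{proof}

\subsection{From group relations to grammars}\label{sec:group}

In this subsection $\Delta$ is any finite set, $R\subseteq\Delta^*$ is any r.e.\ set, and $G_R$ is the group $\ang{\Delta\mid R}$. The next lemma is contained in a theorem of Wagner \cite[Theorem~A]{wagner}. For completeness we derive it, by a version of Higman's rope trick, from Higman's theorem that every finitely generated recursively presented group embeds in a finitely presented group \cite{higman}.

\begin{lemma}\label{lem:higman}
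There is a finitely presented group $G$, with $\Delta$ among its generators, in which every $w\in R$ is trivial, and which has the following property. For each homomorphism $\rho$ from $G_R$ onto a group $Q$, there are a group $\hat G\supseteq Q$ and a homomorphism $\hat\rho:G\to\hat G$ agreeing with $\rho$ on $\Delta$.
\end{lemma}
\begin{proof}
Regard $G_R$ as a subgroup of a finitely presented group $K$, and write $k_\delta\in K$ for its generators. Obtain $G$ from $K$ by adding generators $\delta\in\Delta$ that commute with $K$, and a generator $t$ with $t^{-1}k_\delta t=k_\delta\delta$. For $w\in R$ the corresponding product $k_w$ is $1$, so $1=t^{-1}k_wt=k_ww=w$.

Let $\hat G$ be the HNN extension of $K\times Q$ in which $t$ conjugates $(g,1)$ to $(g,\rho(g))$ for $g\in G_R$. It contains $K\times Q$, and the assignment $k\mapsto(k,1)$, $\delta\mapsto(1,\rho(\delta))$, $t\mapsto t$ respects the relations of $G$.
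\qed\end{proof}

Let $\Lambda$ consist of the generators of $G$ and their formal inverses, and write $\bar g$ for the inverse of $g$. Let $R_0\subseteq\Lambda^*$ be a finite set of defining relators for $G$, closed under inversion. Introduce constants $g^+,g^-$ for $g\in\Lambda$, and two markers $\mk,\dm$. A superscript $\pm$ on a letter or word stands for every choice of signs, made independently at each letter.

We use types $\ty C,\ty X,\ty Y$, with variables $z$ of type $\ty C$, $x$ of type $\ty X$, and $y,y'$ of type $\ty Y$. For $r\in R_0$, $g\in\Lambda$ and $\delta\in\Delta$, the syntax axioms are
\begin{equation}\label{eq:grammar}
\begin{array}{llll}
\ty C\ \ \mk\,r^\pm\mk,\qquad & \ty C\ \ g^\pm z\,\bar g^\pm,\qquad\\
\ty X\ \ \varepsilon, & \ty X\ \ x\,\dm z\dm, & \ty X\ \ x\,\delta^\pm,\qquad\\
\ty Y\ \ \varepsilon, & \ty Y\ \ \mk\,y, & \ty Y\ \ \dm\,y, & \ty Y\ \ g^+y\,\bar g^-y'.
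\end{array}
\end{equation}
So $\ty C$ describes conjugates of relators, $\ty X$ describes words over $\Delta$ with such conjugates inserted, and $\ty Y$ describes words that cancel freely.

\begin{lemma}\label{lem:words}
For each of these three types, a string has at most one parse of that type. For every $w\in R$ there is a variable-free string $\omega_w$ of both types $\ty X$ and $\ty Y$, consisting of blocks $\dm z_i\dm$, with $z_i$ of type $\ty C$, followed by a signed copy of $w$.
\end{lemma}
\begin{proof}
In a nonempty string other than a variable, the kind of axiom at the root is determined by the first symbol for $\ty C$ and $\ty Y$, and by the last symbol for $\ty X$. The arguments are determined as well. This is clear for $\ty C$, and for $\ty X$ it holds because strings of type $\ty C$ contain no $\dm$. In $g^+y\,\bar g^-y'$, the displayed $\bar g^-$ is the first place where the number of minus signs equals the number of plus signs. Uniqueness follows by induction.

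Since $w=1$ in $G$, some word $u_1r_1\bar u_1\cdots u_kr_k\bar u_k\,w$ with $r_i\in R_0$ is freely trivial. A nonempty freely trivial word has the form $g\,u\,\bar g\,u'$ with $u,u'$ freely trivial, so we can recursively choose signs that give it type $\ty Y$. Markers may be inserted anywhere in a variable-free string of type $\ty Y$. Insert them so that the $i$th conjugate becomes $\dm u_i\mk r_i\mk\bar u_i\dm$, keeping the signs.
\qed\end{proof}

\subsection{The formal system}\label{sec:system}

Let $T$ be a tree system over a finite signature $\Omega$, with an r.e.\ set of axioms. We call the typecodes of $\Omega$, and the members of their universes, \emph{old}.

Let $L$ have a function symbol $f_a$ for each symbol $a$ of $\Omega$, a unary predicate $\op{In}_c$ for each old typecode $c$, and a binary predicate $\op{Fr}$. An $\Omega$-term $\tau$ gives an $L$-term $\tau^\circ$ in the obvious way, and we translate $c\,\tau$ as $\op{In}_c(\tau^\circ)$. For each axiom $\ang{D,H,A}$ of $T$, let $\Theta$ contain the universal closure of the implication whose conclusion is the translation of $A$, and whose premises are:
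\begin{itemize}
\item the translations of the members of $H$;
\item $\op{In}_{\type(v)}(v^\circ)$ for each variable $v$ of the axiom;
\item $\op{Fr}(\alpha^\circ,\beta^\circ)$ for $\{\alpha,\beta\}\in D$.
\end{itemize}
Take $L',\Phi,\Delta,R$ from Lemma~\ref{lem:reg}. The system $S$ has four parts. In the first three, every syntax axiom is postfix and has its own constant, although we display terms and formulas in ordinary notation.

\begin{enumerate}
\item \emph{Old syntax.} The syntax axioms for $\Omega$.

\item \emph{Quantifier-free logic.} Each sort of $L'$ is a variable type. There is one more variable type $\ty{form}$, and a typecode $\Vdash$ with $\syn(\Vdash)=\ty{form}$. There are syntax axioms for the symbols of $L'$, for equality at each sort, and for $\to$ and $\lnot$. Under $\Vdash$ we assert a finite complete set of propositional axioms with modus ponens, the equality axioms for $L'$, and the matrices of the sentences in $\Phi$.

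\item \emph{Links.} Each old variable type has a syntax axiom $\iota$ into $\ty{el}$. The logical axioms are:
\begin{itemize}
\item $\Vdash\iota(a(v_1,\dots,v_n))=f_a(\iota v_1,\dots,\iota v_n)$, for each symbol $a$ of $\Omega$;
\item from $c\,v$ infer $\Vdash\op{In}_c(\iota v)$, for each old typecode $c$ and a variable $v$ of type $\syn(c)$, together with the converse rule when $c\notin\vt$;
\item $\Vdash\op{Fr}(\iota v,\iota v')$ with $v,v'$ required to be distinct, for each pair of old variable types.
\end{itemize}
The last group is omitted if $T$ has no distinct variable conditions, and then $S$ has none.

\item \emph{Words.} We take the syntax axioms \eqref{eq:grammar} and the following ones, where $\tp,\tq$ and the brackets are new constants, $e_i$ has a new type $\ty E_i$, and $s$ has type $\ty{st}$:
\begin{gather*}
\ty E_0\ \ \tp,\quad \ty E_0\ \ \tp\,e_0,\qquad
\ty E_1\ \ \tp\tq,\quad \ty E_1\ \ \tp\,e_1\tq,\qquad
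\ty E_2\ \ \tp\tp\tq,\quad \ty E_2\ \ \tp\tp\,e_2\tq,\\
\ty{st}\ \ s[x\,e_1],\qquad \ty{st}\ \ s[y\,e_2].
\end{gather*}
The logical axioms are
\begin{align*}
&\Vdash s[e_1]=s, &&\Vdash s[x\,\dm z\dm\,e_1]=s[x\,e_1],\\
&\Vdash s[x\,\delta^\pm e_1]=f_\delta(s[x\,e_1]), &&\Vdash s[y\,e_2]=s.
\end{align*}
\end{enumerate}

Let $S^+$ be $S$ with the additional syntax axiom $\ty E_2\ \tp\tq$. Both systems are finite, grammatical, and contain $\Omega$. Every model of $S^+$ is a model of $S$.

The suffixes $\tp^n\tq^n$ and $\tp^{2n}\tq^n$ tell the parser whether to read $\omega_w$ at type $\ty X$ or at type $\ty Y$. The extra axiom of $S^+$ removes this distinction, and a finite model of $S$ cannot maintain it.

\begin{theorem}\label{thm:main}
For every tree system $T$ with a finite signature $\Omega$ and an r.e.\ set of axioms, the system $S$ is unambiguous, and the following hold.
\begin{enumerate}
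\item[(a)] Every $\Omega$-structure $B$ is the reduct of a tree model $B^*$ of $S$. If $B$ is finite, then $B^*$ is finite and computable from $B$.
\item[(b)] If $B$ is a tree model of $T$, then $B^*$ underlies a model of $S$, which is also a model of $S^+$.
\item[(c)] The $\Omega$-reduct of every finite model of $S$ is a tree model of $T$.
\item[(d)] An $\Omega$-statement is a theorem of $S^+$ iff it is a theorem of $T$.
\end{enumerate}
In particular, the $\Omega$-reducts of the finite models of either system are exactly the finite tree models of $T$.
\end{theorem}

\begin{proof}
\emph{Unambiguity.} The types $\ty E_i$ have unique parses, and no string has both type $\ty E_1$ and type $\ty E_2$. The contents of a bracketed block split uniquely into a word and a suffix, since these use disjoint sets of symbols. The suffix determines the syntax axiom, and Lemma~\ref{lem:words} determines the parse of the word. Brackets are never nested, so each block acts as a unary postfix operator. The claim now follows from the unique readability of postfix notation.

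\medskip\noindent\emph{Proof of (a).} Make the disjoint union of the old variable universes into an $L$-structure. Interpret $\op{In}_c$ by $U_c$, $\op{Fr}$ by $\fresh$, and $f_a$ by $\pi_a$, with a fixed default value on ill-typed arguments. This structure satisfies $\Theta$ if $B$ is a tree model of $T$. Expand it by Lemma~\ref{lem:reg}, and use the expansion for the sorts and symbols of $L'$. Interpret $\iota$ by inclusion, and put $U_{\ty{form}}=\{\tT,\tF\}$ and $U_\Vdash=\{\tT\}$, with the usual connectives.

Let $Q$ be the group of permutations of $U_{\ty{st}}$ generated by the $f_\delta$, acting on the right. Put $U_{\ty X}=Q$ and $U_{\ty C}=U_{\ty Y}=U_{\ty E_i}=\{1\}$. The three kinds of syntax axiom for $\ty X$ have the values $1$, $x$ and $xf_\delta$. The strings $s[x\,e_1]$ and $s[y\,e_2]$ have the values $s\cdot x$ and $s$. All the logical axioms then hold.

Declare every new element fresh for everything. No new syntax axiom has an old type as its result, so the conditions on freshness are preserved. This defines $B^*$.

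\medskip\noindent\emph{Proof of (b).} Now the expansion satisfies $\Phi_R$, so $\delta\mapsto f_\delta$ defines a homomorphism $\rho$ from $G_R$ onto $Q$. Take $\hat\rho:G\to\hat G$ from Lemma~\ref{lem:higman}.

A \emph{stack} is a finite sequence of entries of two kinds. An entry is either an element of $\hat G$, or a pair $\ang{c,b}$ with $b\in U_c$ and $c$ a variable type from parts 1 or 2. Let $M$ be the monoid of partial maps on stacks, composed from left to right. Identify each such $b\in U_c$ with the map that pushes $\ang{c,b}$. Identify $g\in\hat G$ with the map that multiplies the top entry on the right by $g$ if that entry is a group element, and otherwise does nothing. This embeds $\hat G$ in $M$, and all the universes of $B^*$ become subsets of $M$.

Define $h$ on constants as follows.
\begin{itemize}
\item The constant of a postfix syntax axiom pops arguments of the required types and pushes their value in $B^*$. It is undefined if those arguments are absent.
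\item We put $h(g^\pm)=\hat\rho(g)$. The markers, $\tp$, $\tq$ and all typecodes act as the identity.
\item The left bracket pushes $1\in\hat G$. The right bracket replaces top entries $\ang{\ty{st},s},g$ with $g\in Q$ by $\ang{\ty{st},s\cdot g}$, and is otherwise undefined.
\end{itemize}

Apply Lemma~\ref{lem:monoid}. Every syntax axiom of $S$ receives its value in $B^*$. For \eqref{eq:grammar} this uses $\hat\rho(r)=1$, $\hat\rho(\bar g)=\hat\rho(g)^{-1}$ and $\hat\rho(\delta)=f_\delta$, and the other cases are immediate. Hence $\eta$ agrees with $B^*$ on parsed strings, and the logical axioms hold. The axiom $\ty E_2\ \tp\tq$ holds too, with value $1$.

It remains to check the freshness law on arbitrary expressions. It is trivial unless both the element $b$ and the typecode of the expression $c\,u$ are old. Suppose that $\eta_\mu(c\,u)$ is defined and $b$ is fresh for the values of the variables in $u$. Run $u$ on the empty stack. An entry of old type can arise only as the value of one of these variables, or from earlier old entries by an operation of $\Omega$. By induction, $b$ is fresh for every such entry. The final stack consists of the single entry for $\eta_\mu(c\,u)$, which proves the law.

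\medskip\noindent\emph{Recovering the axioms of $T$.} Let $S_R$ be $S$ together with the axioms
\begin{equation}\label{eq:rel}
\Vdash f_w(s)=s\qquad(w\in R).
\end{equation}
We claim that for every axiom $\ang{D,H,A}$ of $T$, the closure $\mathcal C$ of $H$ relative to $D$ in $S_R$ contains $A$. If the typecode of $A$ is a variable type, the old syntax axioms suffice.

Otherwise, regard the strings $\iota\tau$, for $\Omega$-terms $\tau$, as new first-order constants of sort $\ty{el}$. Let $\theta$ be the instance of the axiom's sentence in $\Theta$ obtained by putting $\iota v$ for each $v^\circ$. It is a quantifier-free consequence of $\Phi_R$. By Herbrand's theorem, it follows propositionally from closed instances of $\Phi_R$ and of the equality axioms, so $\Vdash\theta$ is in $\mathcal C$. The first group of link axioms proves $\iota\tau$ equal to the corresponding instance of $\tau^\circ$. The other link axioms then give the premises of $\theta$ from $H$ and $D$, and give $A$ from its conclusion. This proves the claim.

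For $w\in R$ and $n\ge1$, the axioms of part 4 and the equality axioms give two theorems of $S$:
\begin{equation}\label{eq:two}
\Vdash s[\omega_w\,\tp^n\tq^n]=f_w(s),\qquad\qquad \Vdash s[\omega_w\,\tp^{2n}\tq^n]=s.
\end{equation}
The first follows by induction on the $\ty X$-parse of $\omega_w$, and the second uses that $\omega_w$ has type $\ty Y$.

\medskip\noindent\emph{Proof of (c).} In a finite model, two strings $\tp^i,\tp^j$ of type $\ty E_0$, with $1\le i<j$, have the same value. Put $n=i(j-i)$. Replacing $\tp^i$ by $\tp^j$ a total of $i$ times turns $\tp^n$ into $\tp^{2n}$. By Lemma~\ref{lem:swap} and \eqref{eq:two}, $\Vdash s[\omega_w\,\tp^n\tq^n]=s$ holds in the model. Together with the first theorem in \eqref{eq:two}, the equality axioms and soundness, this shows that \eqref{eq:rel} holds. So we have a model of $S_R$, and the axioms of $T$ hold in it by the claim.

\medskip\noindent\emph{Proof of (d).} In $S^+$, the last axiom of part 4 gives $\Vdash s[\omega_w\,\tp\tq]=s$. With \eqref{eq:two} for $n=1$, this proves \eqref{eq:rel}. By the claim, every application of an axiom of $T$ can be replaced by a derivation in $S^+$. Conversely, a statement that is not a theorem of $T$ fails in a tree model of $T$ by Lemma~\ref{lem:complete}, and hence in a model of $S^+$ by (b).
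\qed\end{proof}

\section{Applications}\label{sec:app}
\subsection{Independence proofs}

We first give the upper bounds. Finite structures are coded by natural numbers in a standard way.

\begin{lemma}\label{lem:upper}
Fix a finite grammatical system. Given finite universes, a freshness relation, and finitely many prescribed values of $\eta$ (possibly ``undefined''), the existence of a model with these data is a $\Pi^0_1$ condition. Consequently the set of statements with a finite countermodel is $\Sigma^0_2$, and the least size of such a countermodel is a partial $\emptyset'$-computable function.
\end{lemma}
\begin{proof}
Introduce an unknown for each expression and each assignment to its variables. Each unknown ranges over a finite universe together with ``undefined''. In the substitution law it suffices to consider substitutions that fix the variables outside $e$. The laws then form an r.e.\ list of constraints, each on finitely many unknowns. By compactness, they have a solution iff every finite initial part of the list does, which is a $\Pi^0_1$ condition.

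Being a countermodel is witnessed by finitely many values of $\eta$. For a given statement and size there are, up to isomorphism, only finitely many choices of the data. So $\emptyset'$ decides whether there is a countermodel of that size.
\qed\end{proof}

For the lower bounds we use a small tree system, the \emph{clock}. It has variable types $\ty{num}$ and $\ty{test}$, a typecode $\vdash$ with $\syn(\vdash)=\ty{test}$, zero and successor on $\ty{num}$, and a symbol ${\approx}:\ty{num}^2\to\ty{test}$. Its one axiom is $\vdash v\approx v$. Write $\underline n$ for the $n$th numeral.

The \emph{standard clock of length $m$} has $U_{\ty{num}}=\{0,\dots,m\}$, with successor truncated at $m$. It has $U_{\ty{test}}=\{\tT,\tF\}$ and $U_\vdash=\{\tT\}$, it interprets $\approx$ as equality, and its elements are fresh for everything. We need two evident facts.
\begin{enumerate}
\item[(C1)] In a tree model with $|U_{\ty{num}}|=k<\infty$, $\vdash\underline i\approx\underline j$ holds for some $i<j\le k$.
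\item[(C2)] In the standard clock of length $m$, if $\vdash\underline i\approx\underline j$ holds with $i<j$, then $j>m$.
\end{enumerate}
Add a symbol $\op{ok}:\ty{num}\to\ty{test}$, and let $A_n$ be $\vdash\op{ok}(\underline n)$, a string of length $n+3$. For $m>n$, let $B_{m,n}$ be the standard clock of length $m$ with $\op{ok}$ false only at $n$.

\begin{theorem}\label{thm:size}
Let $F$ be a partial $\emptyset'$-computable function on the natural numbers, and let $P$ be an r.e.\ set disjoint from its domain. There are a finite unambiguous system $S$ without distinct variable conditions, and a grammatical extension $S^+$ by one syntax axiom, such that:
\begin{enumerate}
\item in either system, $A_n$ has a finite countermodel iff $F(n)$ is defined, and every such countermodel has size at least $F(n)$;
\item $A_n$ is a theorem of $S^+$ iff $n\in P$;
\item there is a single finite tree model of $S$ in which every $A_n$ fails.
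\end{enumerate}
\end{theorem}
\begin{proof}
The graph of $F$ is $\Sigma^0_2$, so $F(n)=y$ iff $\exists k\,\psi(n,y,k)$ for some $\Pi^0_1$ relation $\psi$. Call $m$ a \emph{witness} for $n$ if $\psi(n,y,k)$ holds for some $y,k\le m$. This is a $\Pi^0_1$ condition, preserved by increasing $m$. A witness exists iff $F(n)$ is defined, and every witness is at least $F(n)$.

Let $T$ consist of the clock, the axioms $A_n$ for $n\in P$, and the rules
\[\text{from }\vdash\underline i\approx\underline j\text{ infer }A_n\qquad(i<j,\ j\text{ not a witness for }n).\]
These form an r.e.\ set, so Theorem~\ref{thm:main} applies.

Suppose that $A_n$ fails in a finite tree model of $T$. By (C1), some $j\le|U_{\ty{num}}|$ is a witness for $n$. So $F(n)$ is defined and is at most $|U_{\ty{num}}|$. Conversely, let $m>n$ be a witness for $n$. In $B_{m,n}$ every $A_{n'}$ with $n'\ne n$ holds, and the rules concluding $A_n$ have false hypotheses by (C2). Since $n\notin P$, this is a tree model of $T$ in which $A_n$ fails. The first claim now follows from Theorem~\ref{thm:main}(a)--(c).

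The natural numbers, with $\approx$ as equality and $\op{ok}$ true exactly on $P$, give a tree model of $T$. So $T$ proves $A_n$ iff $n\in P$, and the second claim follows from (d). For the third, apply (a) to a structure with one number, at which $\op{ok}$ is false.
\qed\end{proof}

Taking $P=\emptyset$ and $F$ with a $\Sigma^0_2$-complete domain gives a fixed unambiguous system in which the existence of a finite countermodel is $\Sigma^0_2$-complete. By Lemma~\ref{lem:upper} and soundness, the assumptions on $P$ and on the domain of $F$ are necessary, and the least size is always a function of the kind allowed here.

\begin{corollary}
There is a finite unambiguous system for which the set of finite tree models that underlie a model is $\Pi^0_1$-complete.
\end{corollary}
\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. Let $P$ be a complete r.e.\ set, and apply Theorem~\ref{thm:main} to the axioms $A_n$, $n\in P$. The finite tree model $B_{n+1,n}^*$ of $S$ is computable from $n$. By (b) and (c), it underlies a model of $S$ iff $n\notin P$. The same reduction works for $S^+$.
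\qed\end{proof}

\subsection{Classes of finite models}

The construction also tells us exactly which axiomatic classes of finite structures a finite Metamath system can describe.

\begin{theorem}\label{thm:classes}
Let $\Omega$ be a finite signature, and let $\mathcal K$ be the class of finite tree models of an arbitrary set $\Gamma$ of $\Omega$-statements. The following are equivalent.
\begin{enumerate}
\item $\mathcal K$ is $\Sigma^0_2$.
\item $\mathcal K$ is the class of $\Omega$-reducts of the finite models of a finite unambiguous system containing $\Omega$.
\item The same holds for a finite grammatical system containing $\Omega$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly 2 implies 3, and 3 implies 1 by Lemma~\ref{lem:upper}. Assume 1. Write $\mathcal K$ as an increasing union of sets $\mathcal K_m$ that are $\Pi^0_1$ uniformly in $m$, where $\mathcal K_m$ contains only structures with code at most $m$.

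Add the clock to $\Omega$, using new typecodes. Let $T$ have the clock axiom, together with
\[\ang{D,\ H\cup\{\vdash\underline i\approx\underline j\},\ A}\]
whenever $i<j$ and the $\Omega$-statement $\ang{D,H,A}$ holds throughout $\mathcal K_j$. This condition is r.e., since it says that each of finitely many structures either satisfies the statement or lies outside $\mathcal K_j$.

By (C1), the $\Omega$-reduct of a finite tree model of $T$ satisfies every statement that holds throughout some fixed $\mathcal K_j$. In particular it satisfies $\Gamma$, so it is in $\mathcal K$. Conversely, by (C2), a member of $\mathcal K_m$ together with the standard clock of length $m$ is a tree model of $T$. Now apply Theorem~\ref{thm:main}.
\qed\end{proof}

For a finite tree system, the corresponding class of reducts is always r.e. Relation algebras give a natural example of the difference. The representable ones have a recursive equational axiomatization, but representability of finite relation algebras is undecidable \cite{hirsch}. Write those equations in the form $\vdash\tau\approx\tau'$. Their finite tree models form a $\Pi^0_1$ class that is not r.e. So a finite string system describes this class, and no finite tree system does, whatever auxiliary types it uses.

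\subsection{The failure of Harrop's theorem}

If $P$ is undecidable and $F$ is defined on its complement, Theorem~\ref{thm:size} already gives an undecidable family of statements, each of which has a proof or a finite countermodel. A smaller system extends this to all statements without hypotheses.

\begin{theorem}\label{thm:harrop}
There is a finite grammatical system in which provability of statements without hypotheses is undecidable, although each such statement is a theorem or has a finite countermodel.
\end{theorem}
\begin{proof}
There is a finitely generated, recursively presented, residually finite group with unsolvable word problem \cite{dyson,meskin}. Present it as $G_R$, where $\Delta$ generates it as a monoid and $R$ is the set of all words over $\Delta$ equal to $1$.

Take the grammar \eqref{eq:grammar}, a new constant $/$, and new types $\ty W,\ty Z$. With $v$ of type $\ty W$, add the syntax axioms
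\[\ty W\ \ \varepsilon,\qquad\ty W\ \ v\,\delta^+,\qquad\ty Z\ \ x/v,\qquad\ty Z\ \ y/v.\]
Put $\syn(\Vdash)=\ty Z$ and $\syn(\vdash)=\ty W$. The logical axioms are:
\begin{itemize}
\item $\Vdash/$;
\item from $\Vdash x/v$ infer $\Vdash x\,\dm z\dm/v$;
\item from $\Vdash x/v$ infer $\Vdash x\,\delta^\pm/v\,\delta^+$;
\item from $\Vdash y/v$ infer $\vdash v$.
\end{itemize}
There are no distinct variable conditions, and in the models below everything is fresh for everything. So we need only consider statements with $D=\emptyset$. For $w\in R$ we can prove $\Vdash\omega_w/w^+$, and hence $\vdash w^+$.

Let $\rho$ map $G_R$ onto a finite group $Q$, and take $\hat G$ and $\hat\rho$ from Lemma~\ref{lem:higman}. Apply Lemma~\ref{lem:monoid} to the free product of $\hat G$ with an infinite cyclic group $\ang t$. Send $g^\pm$ to $\hat\rho(g)$, the markers to $1$, and $/$ to $t$, and put
\[U_{\ty C}=U_{\ty Y}=U_\vdash=\{1\},\quad U_{\ty X}=U_{\ty W}=Q,\quad U_{\ty Z}=QtQ,\quad U_\Vdash=\{gtg\mid g\in Q\}.\]
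Since $gtg'$ determines $g$ and $g'$, this is a finite model. By residual finiteness, these models refute $\vdash w^+$ for every $w\notin R$, so provability is undecidable. Any of them with $Q\ne1$ refutes $\vdash v\,w^+$ when $v$ is a variable. This deals with every unprovable $\vdash u$ where $u$ has type $\ty W$.

Let $c\,u$ be any other unprovable expression. Let $M$ be the finite monoid of words over the constants and the variables of $u$, with all words longer than $u$ identified with a zero element. For $d\ne{\vdash}$, let $U_d$ consist of $0$ and the nonzero words $u'$ for which $d\,u'$ is a theorem. Put $U_\vdash=U_{\ty W}$, and apply Lemma~\ref{lem:monoid}, sending each constant to its class in $M$.

The last logical axiom holds trivially. In every other axiom, the string of the hypothesis, if there is one, is a subsequence of the string of the conclusion. If the conclusion evaluates to $0$, it is defined. Otherwise its variables and its hypothesis have nonzero values. If the hypothesis is defined, these values are provable at their typecodes, and applying the axiom proves the value of the conclusion. So we have a finite model. The valuation sending each variable of $u$ to itself leaves $c\,u$ undefined.
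\qed\end{proof}

\begin{remark}\label{rem:weak}
One could weaken the definition of a model by imposing the substitution law only on well-formed expressions. This removes Lemma~\ref{lem:swap}, on which our lower bounds for unambiguous systems depend. The results about $S^+$, the equivalence of 1 and 3 in Theorem~\ref{thm:classes}, and Theorem~\ref{thm:harrop} are unaffected. Indeed, the models we built satisfy the stronger law, and Lemma~\ref{lem:upper} has the same proof. Soundness uses the substitution law only on expressions in axioms, so for $S^+$ part (c) of Theorem~\ref{thm:main} follows from part (d). Under either definition, then, no decidable condition on the operation tables characterizes the finite models of every finite grammatical system.
\end{remark}

\end{document}
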